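# Minimax Estimation of the $L_1$ Distance for Repeated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance $\|P^{\otimes k}-Q^{\otimes k}\|_1$ determines the smallest error of a test between $P$ and $Q$ that sees $k$ observations. We study its estimation from $n$ samples on an alphabet of size $S$. For known $Q$, in a parameter range that extends the known one for $k=1$, the minimax root mean squared error has order $\mathbb E\min\{1,(q_*\,n\ln n)^{-1/2}\}$, where $q_*$ is the probability of the rarest of $k$ draws from $Q$. For uniform $Q$ we find the rate for every $k$. The mean squared error stays at $S/(n\ln S)$ for $k\le S^{1/2-\epsilon}$, so the optimal estimator with $n$ samples matches the maximum likelihood estimator (MLE) with $nk\ln S$ samples. Beyond $k=\sqrt S$ the rate is $k\sqrt S/n$. When both distributions are unknown it is $kS/(n\ln S)$. Thus the uniform reference, which is hardest for one observation, is far from hardest for many.

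## I. Introduction

### A. Problem formulation

Let $\mathcal M_S$ be the set of distributions on $\{1,\dots,S\}$, and let $U_S$ be the uniform one. Suppose that $k$ independent observations come from one of two equally likely sources $P,Q\in\mathcal M_S$. The best test errs with probability $\frac12-\frac14D_k(P,Q)$, where
$$D_k(P,Q)=\|P^{\otimes k}-Q^{\otimes k}\|_1 .$$
Given $n$ samples from each unknown source, we want to predict this error. The minimax risks for known and unknown $Q$ are
$$R_k(n,Q)=\inf_{\hat D}\sup_{P\in\mathcal M_S}\mathbb E(\hat D-D_k)^2,\qquad R_k(n,S)=\inf_{\hat D}\sup_{P,Q\in\mathcal M_S}\mathbb E(\hat D-D_k)^2 .$$

For $k=1$, Valiant and Valiant [1] showed that constant accuracy takes order $S/\ln S$ samples. Jiao, Han and Weissman [2] proved, under polynomial relations among the parameters, that
$$R_1(n,Q)\asymp\Big(\sum_i q_i\wedge\sqrt{\frac{q_i}{n\ln n}}\Big)^2,\qquad R_1(n,S)\asymp\frac S{n\ln n}.\tag{1}$$
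They drew two conclusions. The optimal estimator enlarges the effective sample size of the MLE by a logarithmic factor, and the uniform reference is essentially the hardest. We ask what becomes of (1), and of these conclusions, when the test has more than one observation.

Distances between product measures have been studied when the factors are given. There are approximation algorithms [3], as well as bounds and formulas valid up to constants [4], [5]. We know of no earlier minimax rate for estimating $D_k$ from samples when $k\ge2$.

### B. Approximation at each frequency

The method behind (1), developed in [6]–[9], replaces each summand of an additive functional by an approximation that can be estimated without bias. For $k\ge2$ the functional $D_k$ is not additive, and it is nonsmooth wherever a product of $k$ likelihood ratios equals one.

A classical transform restores additivity. For real $t$ put
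$$z=\tfrac12+\mathrm it,\qquad \mu(dt)=\frac{dt}{2\pi|z|^2},\qquad \phi(t)=\sum_ip_i^zq_i^{\bar z},$$
with $0^z=0$. The Cauchy law $\mu$ has characteristic function $e^{-|v|/2}$, so $p\wedge q=\int p^zq^{\bar z}d\mu$. Hence
$$D_k=2-2\sum P^{\otimes k}\wedge Q^{\otimes k},\qquad \sum P^{\otimes k}\wedge Q^{\otimes k}=\int\phi^k\,d\mu.\tag{2}$$
The function $\phi$ is the Hellinger transform on a vertical line. Similar transforms are used to compose known privacy mechanisms [10].

We estimate $\phi(t)$ at every $t$, and then take the $k$th power. The power can multiply a bias by $k$, so a uniform approximation bound is not enough. We need the bias of a symbol to be very small up to a frequency that depends on its probability, and to vanish to second order at $p_i=q_i$.

Our results are as follows. The last two assume $\ln n\le S^{1/8}$.

1. For known $Q$, the risk is governed by the rarest of $k$ independent draws $I_1,\dots,I_k$ from $Q$. Define
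$$\rho_k(Q,m)=\mathbb E\Big[1\wedge\big(m\min_{j\le k}q_{I_j}\big)^{-1/2}\Big].$$
Theorem 4 gives $R_k(n,Q)\asymp\rho_k(Q,n\ln n)^2$, under conditions that reduce to those of [2] when $k=1$.
2. For uniform $Q$, Theorem 5 gives the rate for every $k$, including the transition near $\sqrt S$. The gain in sample size over the MLE is a factor $k\ln S$ for $k\le S^{1/2-\epsilon}$, and $\sqrt S$ for $k\ge\sqrt S$.
3. For unknown $Q$, Theorem 6 gives the rate $1\wedge kS/(n\ln S)$. A hardest reference has one symbol of mass $1-1/k$.

Our smoothing follows band-limited deconvolution [11] and the trigonometric approximation of [6]. Our lower bounds use moment matching [6], [7], [9] and Paninski's prior [12]. They need priors whose distances from $Q$ differ by a large factor, as in tolerant testing [13]. The transition near $\sqrt S$ has a Gaussian relative in sparse functional estimation [14].

Sections II and III treat known and unknown $Q$, and Section IV discusses other approaches. Appendix A lists the results we cite. Appendices B and C prove the theorems and the lemmas.

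*Notation.* Constants in $\lesssim,\gtrsim,\asymp$ are universal unless a subscript is shown. We write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$ and $H^2(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Throughout, $n,S\ge2$, and $S_0$ is a sufficiently large universal constant.

The estimators are described for independent counts $X_i\sim\mathsf{Poi}(np_i)$ and $Y_i\sim\mathsf{Poi}(nq_i)$. With exactly $n$ samples, one runs them on $\mathsf{Poi}(n/2)$ of the samples. This adds $O(e^{-n/6})$ to the risk and changes none of our rates.

## II. Estimation with Known $Q$

### A. Performance of the MLE

Let $P_n,Q_n$ be the empirical distributions. The risk of the MLE grows linearly in $k$ even for the uniform reference.

**Theorem 1.** *The maximum risk of $D_k(P_n,U_S)$ over $P$, and that of $D_k(P_n,Q_n)$ over $(P,Q)$, both have order $1\wedge kS/n$.*

### B. Construction of the optimal estimator

Fix a real even Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a bandwidth $\sigma\ge1$ put $\kappa_\sigma(x)=\sigma\kappa(\sigma x)$. We work in the variable $x=\sqrt{np}$ and set
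$$f(x)=|x|^{2z},\qquad h=f-f*\kappa_\sigma .$$
The local frequency of $f$ is $2t/x$. The error $h$ drops sharply once this frequency lies inside the band.

**Lemma 1.** *For $x\ge0$,*
$$|h(x)|\lesssim x+\sigma^{-1},\qquad \int|h(x)|\,d\mu\lesssim\sigma^{-1}.$$
*If $\sigma x\ge4|z|$, then $|h^{(j)}(x)|\lesssim\sigma^{j-1}(\sigma x)^{-2}$ for $j=0,1,2$.*

Let $F$ be even and continuous, with at most quadratic growth. Then $F*\kappa_\sigma$ is even and entire, so it equals $V(x^2)$ for an entire $V$. Define
$$\mathsf T[F](X)=\sum_{j=0}^X\binom XjV^{(j)}(0).$$
The map $\mathsf T$ is linear. Since $\kappa_\sigma$ reproduces polynomials, $\mathsf T[1]=1$ and $\mathsf T[x^2]=X$.

**Lemma 2.** *Let $x\ge0$ and $X\sim\mathsf{Poi}(x^2)$. Then $\mathbb E\,\mathsf T[F](X)=(F*\kappa_\sigma)(x)$. If $|F(y)|\le M(1+|y-x|)^2$ for all real $y$, then*
$$\|\mathsf T[F](X)\|_2\le M\,B(x),\qquad B(x)=C_0\exp\big(C_0\min\{\sigma^2,(\sigma^2x)^{2/3}\}\big),$$
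*where $C_0\ge1$ is universal.*

**Estimator Construction 1.** Put $y_i=\sqrt{nq_i}$ if $n\sigma^2q_i\ge1$, and $y_i=0$ otherwise. Call $i$ *resolved* at $t$ if $\sigma y_i\ge8|z|$. For resolved $i$ let
$$c_i(x)=h(y_i)-\frac{2y_i}{\pi}h'(y_i)\cos\frac{\pi x}{2y_i},$$
and otherwise let $c_i=0$. Set
$$\tilde\phi(t)=\frac1n\sum_iy_i^{2\bar z}\,\mathsf T[f+c_i](X_i),\qquad \eta(t)=z\Big(\frac1n\sum_iX_i-1\Big).$$
Let $\hat\phi(t)$ be the point of the closed unit disc nearest to $(1-\eta)\tilde\phi$. Output
$$\hat D=2-2\operatorname{Re}\int\hat\phi^k\,d\mu.\tag{3}$$

For resolved $i$, the correction $c_i$ has the value and slope of $h$ at $y_i$. Its frequency is below $\sigma$, so $c_i*\kappa_\sigma=c_i$. The factor $1-\eta$ cancels the fluctuation of the total count.

**Theorem 2.** *Let $B_*=C_0e^{C_0\sigma^2}$ and $B_Q=B(2\sqrt{n\max_iq_i})$. For all $P,Q,k$ and $\sigma\ge1$, Construction 1 satisfies*
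$$\|\hat D-D_k\|_2\lesssim\rho_k(Q,n\sigma^2)+\min\Bigg\{\frac{B_*k\ln n}{\sqrt n},\ \ B_*\sqrt{\frac kn}\,\ln n+\sqrt{\frac{B_Qk\sqrt S}n}\Bigg\}.$$

### C. Minimax lower bound

From now on let
$$K=\ln(1+\sqrt S/k).$$
The first bound below perturbs the lightest symbols, of total mass about $1/k$. The second hides the perturbed symbols among unperturbed ones.

**Theorem 3.** *(a) There is a universal $C$ with the following property. If $J\ge\log_2(10S)$ is an integer and $\rho_k(Q,nJ)\ge C\sqrt{k/(nJ)}$, then $R_k(n,Q)\gtrsim\rho_k(Q,nJ)^2$.*

*(b) If $S\ge S_0$, then*
$$R_k(n,U_S)\gtrsim1\wedge\frac S{nK+\sqrt{nSK^3}}.$$

Theorems 2 and 3 give the following two characterizations.

**Theorem 4.** *Fix $\epsilon>0$ and let $n\ge n_0(\epsilon)$. Suppose that*
$$S\le n^{1/\epsilon},\qquad \rho_k(Q,n\ln n)^2\ge n^{\epsilon-1}\,k\,(k\wedge\sqrt S).\tag{4}$$
*Then $R_k(n,Q)\asymp_\epsilon\rho_k(Q,n\ln n)^2$.*

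**Theorem 5.** *Let $S\ge S_0$ and $\ln n\le S^{1/8}$. For every $k\ge1$,*
$$R_k(n,U_S)\asymp1\wedge\frac S{n\Gamma},\qquad \Gamma=\min\Big\{\ln S,\ K+\sqrt{K^3S/n}\Big\}.$$
*In particular, the risk is $\asymp_\epsilon1\wedge S/(n\ln S)$ for $k\le S^{1/2-\epsilon}$, and $\asymp1\wedge k\sqrt S/n$ for $k\ge\sqrt S$.*

**Remark 1.** For $k\le\sqrt S$, Theorem 5 says that small constant accuracy takes order
$$\frac S{\min\{\ln S,\ \ln^3(1+\sqrt S/k)\}}$$
samples. So $S/\ln S$ samples suffice even at $k=\sqrt S\,e^{-(\ln S)^{1/3}}$.

**Remark 2.** The dependence on $k$ varies with the reference. For the Zipf law $q_i\propto1/i$ and $m\ge S\ln S$,
$$\rho_k(Q,m)\asymp(k\wedge\ln S)\sqrt{S/(m\ln S)}.$$
The upper bound follows from $\rho_k\le k\rho_1\wedge(mq_S)^{-1/2}$. The lower bound comes from the symbols $i\ge S/2$. Within the range (4), the error therefore grows linearly in $k$ and then stops growing at $k\asymp\ln S$.

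We do not determine the rate for general $Q$ outside (4).

## III. Estimation with Unknown $Q$

Each summand of $\phi$ is a function of $p_i$ times a function of $q_i$. No bivariate approximation is therefore needed.

**Estimator Construction 2.** Take $\sigma^2=c\ln S$ with a small universal $c$. Set
$$\tilde\phi=\frac1n\sum_i\mathsf T[f](X_i)\,\overline{\mathsf T[f](Y_i)},\qquad 
\eta=z\Big(\frac1n\sum_iX_i-1\Big)+\bar z\Big(\frac1n\sum_iY_i-1\Big).$$
Project $(1-\eta)\tilde\phi$ onto the closed unit disc to get $\hat\phi$, and output (3).

**Theorem 6.** *Let $S\ge S_0$ and $\ln n\le S^{1/8}$. For every $k\ge1$,*
$$R_k(n,S)\asymp\sup_{Q\in\mathcal M_S}R_k(n,Q)\asymp1\wedge\frac{kS}{n\ln S},$$
*and Construction 2 attains this rate.*

**Remark 3.** Here $\hat\phi$ does not depend on $k$. With prior probabilities $\alpha$ and $1-\alpha$, the Bayes error is $\int\alpha^z(1-\alpha)^{\bar z}\phi^kd\mu$. Our proofs bound $\int|\hat\phi^k-\phi^k|\,d\mu$, so the upper bounds also hold for the largest estimation error over all $\alpha$.

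## IV. Comparison with Other Approaches

### A. Treating blocks as symbols

One can group the data into $n/k$ blocks and apply [2] on an alphabet of size $S^k$. The resulting guarantee is nontrivial only for $n\gtrsim S^k/\ln S$, because it makes no use of the product structure.

### B. Estimating the Hellinger distance

The quantity $kH^2$ decides whether $D_k$ tends to $0$ or to $2$, but it does not determine even the order of $D_k$. Take $Q=U_S$ and a small $b>0$, with $S$ even and $bS/k$ an integer. If $P$ is uniform on a fraction $1-b/k$ of the alphabet, then $D_k\asymp b$. If $p_i=(1\pm\sqrt{b/k})/S$ with balanced signs, then $D_k\asymp\sqrt b$ by Lemma 3. In both cases $kH^2\asymp b$. Since $H^2=2-2\phi(0)$, the nonzero frequencies in (2) cannot be ignored.

## Appendix A. Auxiliary Lemmas

The lower bound in the first lemma is the case of identical factors in [4]. The upper bounds are the usual subadditivity inequalities.

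**Lemma 3.** $1\wedge\sqrt k\,\|P-Q\|_1\lesssim D_k(P,Q)\le\min\{k\|P-Q\|_1,\ 2\sqrt k\,H(P,Q)\}$.

**Lemma 4.** *Let $V$ be entire with $\sup_j|V^{(j)}(0)|<\infty$, and let $X\sim\mathsf{Poi}(\theta)$. Then $\hat V=\sum_j\binom XjV^{(j)}(0)$ has mean $V(\theta)$, and*
$$\mathbb E|\hat V|^2\le\sum_{j\ge0}\theta^j|V^{(j)}(\theta)|^2/j!.$$

For polynomials this is the orthogonality of the Charlier polynomials; see [2, Lemma 18] and its proof. The general case follows by Taylor truncation, Fatou's lemma and dominated convergence.

**Lemma 5** ([2, Lemma 32]). *Suppose that two laws on $[m-M,m+M]$, where $m\ge M$, share their first $J$ moments, and that $(2eM)^2/m\le J+1$. Then their Poisson mixtures have total variation distance at most $2^{-J}$.*

We also use three bounds that follow by direct integration. For $b>0$,
$$\mu(|z|\ge b)\lesssim\frac1b,\qquad\int(1\wedge b|z|^2)\,d\mu\lesssim\sqrt b,\qquad\int(1\wedge b|z|)\,d\mu\lesssim b\ln(e+1/b).\tag{5}$$

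## Appendix B. Proofs of Main Theorems

### A. Proof of Theorem 1

We have $\mathbb EH^2(P_n,P)\le\mathbb E\chi^2(P_n,P)\le S/n$. The triangle inequality for $D_k$ and Lemma 3 give both upper bounds.

For the lower bounds take $P=Q=U_S$, and let $Z=\|P_n-U_S\|_1$. If $n\le S/2$, then $Z\ge1$. Otherwise each count has variance $\asymp n/S$ and fourth central moment $\lesssim(n/S)^2$, so Hölder's inequality gives $\mathbb EZ\gtrsim\sqrt{S/n}$. Also $\mathbb EZ^2\lesssim1\wedge S/n$.

By the Paley–Zygmund inequality, $Z\gtrsim1\wedge\sqrt{S/n}$ with probability bounded below. Lemma 3 then gives the claim. The same argument applies to $\|P_n-Q_n\|_1$, whose mean is at least $\mathbb EZ$ by Jensen's inequality. ∎

### B. Proof of Theorem 2

Write $\rho=\rho_k(Q,n\sigma^2)$, $g_i=1\wedge(n\sigma^2q_i)^{-1/2}$ and $G(s)=1\wedge kQ\{i:g_i>s\}$. Since $1-(1-v)^k\asymp1\wedge kv$,
$$\rho=\mathbb E\max_jg_{I_j}\asymp\int_0^1G(s)\,ds.\tag{6}$$

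Let $Q'$ have masses $y_i^2/n$. Replacing $Q$ by $Q'$ changes $\sum P^{\otimes k}\wedge Q^{\otimes k}$ by at most the probability that some $I_j$ has $y_{I_j}=0$. This probability is at most $\rho$. The second identity in (2) holds for subprobabilities too. So for the rest of this proof we define $\phi$ and $H$ from the pair $(P,Q')$.

Put $x_i=\sqrt{np_i}$. Call $i$ *near* if $y_i>0$ and $y_i/2\le x_i\le2y_i$, and *far* otherwise. Let
$$k_t=\min\{k,\ (1-|\phi(t)|)^{-1}\}.$$
Since $|\phi(t)|\le\phi(0)\le1-H^2/2$, we have
$$k_t\le k_0\le k,\qquad k_0H^2\le2,\qquad\sum_{i\text{ far}}(x_i^2+y_i^2)\le5nH^2\le10n(1-|\phi(t)|).\tag{7}$$

*1) Reduction to bias and variance.* Let $\Delta=\tilde\phi-\phi-\eta\phi$. Then
$$(1-\eta)\tilde\phi-\phi=(1-\eta)\Delta-\eta^2\phi .$$
Considering $|\eta|\le1$ and $|\eta|>1$ separately gives $|\hat\phi-\phi|\le2|\Delta|+2|\eta|^2$. Moreover,
$$|\hat\phi^k-\phi^k|\le|\hat\phi-\phi|\sum_{j<k}|\phi|^j\le k_t|\hat\phi-\phi|.$$
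We have $\|\eta^2\|_2\lesssim|z|^2/n$. Minkowski's inequality and (5) therefore yield
$$\Big\|\int|\hat\phi^k-\phi^k|\,d\mu\Big\|_2\lesssim\int\big(1\wedge k_t|\mathbb E\Delta|\big)d\mu+\int\big(1\wedge k_t\sqrt{\operatorname{Var}\Delta}\big)d\mu+\sqrt{\frac kn}.\tag{8}$$

*2) Bias.* We have $|\mathbb E\Delta|\le\sum_i\beta_i(t)$, where
$$\beta_i=y_i\,|h(x_i)-c_i(x_i)|/n.$$
Only symbols with $y_i>0$ contribute, and for them $g_i=1/(\sigma y_i)$. Put $w_i=\min\{y_i^2,(x_i-y_i)^2\}/n$. Then $w_i\le q_i$ and $\sum_iw_i\le H^2$. There are three cases.

* If $i$ is far, then $q_i\le4w_i$. Lemma 1 gives $\|c_i\|_\infty\lesssim1/\sigma$, and hence $\int\beta_i\,d\mu\lesssim y_i/(n\sigma)\lesssim w_ig_i$.
* If $i$ is near and resolved, then $h-c_i$ and its derivative vanish at $y_i$. By Lemma 1, its second derivative is $O(g_i/y_i)$ on $[y_i/2,2y_i]$. So $\beta_i\lesssim w_ig_i$.
* If $i$ is near and unresolved, then $\beta_i\lesssim y_i(x_i+1/\sigma)/n\lesssim q_i$, and $g_i>1/(8|z|)$.

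By (6) and (7), the first two cases contribute to (8) at most a constant times
$$k_0\sum_iw_ig_i=\int_0^1k_0\sum_{i:g_i>s}w_i\,ds\le2\int_0^1G(s)\,ds\lesssim\rho .$$
The third contributes at most a constant times $\int G\big(1/(8|z|)\big)d\mu$. The function $G$ is nonincreasing and vanishes on $[1,\infty)$, and $\mu\{1/(8|z|)\le s\}\lesssim s$. Comparing level sets bounds this integral by a constant times $\int_0^1G\lesssim\rho$.

*3) Variance.* The function $f$ is $2|z|$-Lipschitz. The function $\psi(s)=s^{2z}-1-z(s^2-1)$ satisfies $\psi(1)=0$ and, for $s>0$,
$$|\psi'(s)|=2|z|\,|s^{2\mathrm it}-s|\lesssim|z|^2|s-1|.$$
Apply Lemma 2 to $F(y)=f(y)-f(x)$ and to $F(y)=x^{2z}\psi(|y|/x)$. For $X\sim\mathsf{Poi}(x^2)$ we obtain
$$\|\mathsf T[f](X)-x^{2z}\|_2\lesssim|z|B(x),\tag{9}$$
$$\|\mathsf T[f](X)-x^{2z}-zx^{-2\bar z}(X-x^2)\|_2\lesssim|z|^2B(x)/x\qquad(x>0).\tag{10}$$
For resolved $i$, the Lipschitz constant of $c_i$ is $|h'(y_i)|\lesssim1\wedge y_i^{-1}$. So $\mathsf T[c_i](X_i)$ has standard deviation $\lesssim(1\wedge y_i^{-1})B(x_i)$.

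Up to an additive constant, $n\Delta$ is the sum of the independent variables
$$\xi_i=y_i^{2\bar z}\,\mathsf T[f+c_i](X_i)-z\phi X_i .$$
By (9), every symbol satisfies
$$\operatorname{Var}\xi_i\lesssim|z|^2B_*^2(x_i^2+y_i^2).\tag{11}$$
Summing gives $k_t\sqrt{\operatorname{Var}\Delta}\lesssim|z|B_*k/\sqrt n$. By (5), this yields the first entry of the minimum in the theorem.

For near symbols, (10) gives
$$\operatorname{Var}\xi_i\lesssim|z|^2\,|y_i^{2\bar z}-\phi x_i^{2\bar z}|^2+|z|^4B_Q^2 .$$
Expanding the square shows that $\sum_i|y_i^{2\bar z}-\phi x_i^{2\bar z}|^2\le n(1-|\phi|^2)$. For far symbols we use (11) and (7). Together these give
$$\operatorname{Var}\Delta\lesssim\frac{|z|^2B_*^2(1-|\phi|)}n+\frac{|z|^4B_Q^2S}{n^2}.\tag{12}$$
Since $k_t^2(1-|\phi|)\le k$,
$$k_t\sqrt{\operatorname{Var}\Delta}\lesssim|z|B_*\sqrt{k/n}+|z|^2B_Qk\sqrt S/n .$$
By (5), this yields the second entry. Each entry also absorbs the last term of (8). ∎

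### C. Proof of Theorem 3

Put $N=100n$. For a random nonnegative vector $\tilde P$, its *count law* is the law of conditionally independent counts $\mathsf{Poi}(N\tilde p_i)$. Write $W=\sum_i\tilde p_i$. We use the following form of the method of two fuzzy hypotheses [15].

**Lemma 6.** *Suppose that two priors on $\tilde P$ have count laws within total variation $0.1$. Suppose that, under each prior, with probability at least $0.9$, we have $W\ge1/2$ and*
$$D_k(\tilde P/W,Q)\le v\ \text{ (prior 0)},\qquad D_k(\tilde P/W,Q)\ge v+s\ \text{ (prior 1)},$$
*where $s>0$. Then $R_k(n,Q)\gtrsim s^2$.*

Fix $a=10^{-4}$. The next lemma imitates the moments of a perturbation $\pm d$ by a signed measure with a much smaller first absolute moment.

**Lemma 7.** *Let $J\ge1$ be an integer, let $A>0$, and put*
$$d=a\min\big\{1,\ \sqrt{A(1\wedge A)}/J\big\}.$$
*Then $d\le1\wedge A$, and there is a signed measure $s$ on $[-(1\wedge A),A]\setminus(-d,d)$ with*
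$$\|s\|\le4a,\qquad\int|r|\,|s|(dr)\le4ad,\qquad\int r^js(dr)=\frac{d^j+(-d)^j}2\quad(1\le j\le J).$$

Choose $A_i>0$ and $\gamma_i\in[0,1/200]$ with $\sum_i\gamma_iq_i\le1/(200k)$. Take $d_i$ and $s_i=s_i^+-s_i^-$ from Lemma 7. Define probability measures $\nu_{0,i}$ and $\nu_{1,i}$ by placing the missing mass of
$$\gamma_is_i^+\qquad\text{and}\qquad\gamma_i\big(\tfrac12\delta_{d_i}+\tfrac12\delta_{-d_i}+s_i^-\big),$$
respectively, at zero. Their first $J$ moments agree. Under prior $b\in\{0,1\}$, draw $r_i\sim\nu_{b,i}$ independently and set $\tilde p_i=q_i(1+r_i)$.

**Lemma 8.** *Let $w=k\sum_i\gamma_iq_id_i$. Suppose that the two count laws are within total variation $0.1$, and that*
$$k^2\sum_i\gamma_iq_i^2d_i^2\le a^2w^2.\tag{13}$$
*Then $R_k(n,Q)\gtrsim w^2$.*

*Proof of (a).* Discard the symbols with $q_i=0$ and sort the rest by increasing mass. Let $g_i=1\wedge(nJq_i)^{-1/2}$ and $\rho=\rho_k(Q,nJ)$. Let $\mathcal L$ be the longest initial segment of mass at most $1/k$, and put $v=k\sum_{i\in\mathcal L}q_ig_i$.

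If $\ell$ is the next symbol, then $\rho\le v+g_\ell$. (Set $g_\ell=0$ if there is none.) If $Q(\mathcal L)\ge1/(2k)$, then $g_\ell\le2v$. Otherwise $q_\ell>1/(2k)$, so $g_\ell\le\sqrt{2k/(nJ)}$. For $C\ge3$ it follows that $v\ge\rho/6$.

Take $\gamma_i=\mathbf 1_{\mathcal L}(i)/200$, $\lambda_i=Nq_i$ and
$$A_i=\tfrac1{30}\max\big\{\sqrt{J/\lambda_i},\ J/\lambda_i\big\}.$$
Then $d_i\asymp g_i$, so $w\asymp v$. The left side of (13) is $\lesssim k^2Q(\mathcal L)/(nJ)\le k/(nJ)$. Hence (13) holds when $C$ is large.

The Poisson mean of symbol $i$ lies in $[m-M,m+M]$, where $M=\lambda_iA_i$ and $m=\lambda_i\vee M$. Here $M^2/m\le J/30$. By Lemma 5, the count laws are within $S2^{-J}\le0.1$, and Lemma 8 applies.

*Proof of (b).* Put $\lambda=N/S$. The likelihood ratios of $\mathsf{Poi}(\lambda(1+r))$ and $\mathsf{Poi}(\lambda(1+r'))$ with respect to $\mathsf{Poi}(\lambda)$ have inner product $e^{\lambda rr'}$.

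First let $k\le\sqrt S$. For all symbols take $\gamma_i=\gamma=1/(200k)$, $J=\lceil2K\rceil$ and $A_i=A=e^{-1}\sqrt{J/\lambda}$. Then $w=d/200$, and
$$d^{-2}\asymp1+J^2/A^2+J^2/A\asymp1+\lambda K+\sqrt{\lambda K^3}.$$
Condition (13) reads $200k\le a^2S$, which holds for $S\ge S_0$.

Let $m_j$ be the $j$th moment of $\nu_{1,i}-\nu_{0,i}$. It vanishes for $j\le J$, and $|m_j|\le2\gamma A^j$. Since $\nu_{0,i}(\{0\})\ge1/2$, the $\chi^2$ divergence for one count is at most
$$2\sum_{j>J}\frac{\lambda^jm_j^2}{j!}\le8\gamma^2\sum_{j>J}\Big(\frac{e\lambda A^2}{J}\Big)^j\le8\gamma^2e^{-J}\le\frac8{200^2S}.$$
The last step uses $e^{2K}\ge S/k^2$. By tensorization of $\chi^2$, the count laws are within total variation $0.1$. Lemma 8 gives the claim.

Now let $k>\sqrt S$. Following [12], split the alphabet into $\lfloor S/2\rfloor$ pairs, leaving any extra symbol unchanged. Give each pair the masses $(1\pm d)/S$ in independent random order, where $d^2=1\wedge(10\lambda\sqrt S)^{-1}$. Relative to the count law of $U_S$,
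$$1+\chi^2=\cosh(2\lambda d^2)^{\lfloor S/2\rfloor}\le e^{S\lambda^2d^4}\le e^{0.01}.$$
By Lemma 3, $D_k^2\gtrsim1\wedge kd^2$ under this prior. Lemma 6 gives $R_k(n,U_S)\gtrsim1\wedge k\sqrt S/n$. This suffices because $K\asymp\sqrt S/k$. ∎

### D. Proof of Theorem 4

Multiplying $m$ by a constant changes $\rho_k(Q,m)$ by at most a constant factor. In Theorem 2 take $\sigma^2=c\epsilon\ln n$, with $c$ small enough that $B_*\ln n\lesssim_\epsilon n^{\epsilon/2}$. The square of the minimum is then $\lesssim_\epsilon n^{\epsilon-1}k(k\wedge\sqrt S)$, and (4) gives the upper bound.

For the lower bound, use Theorem 3(a) with $J=\lceil\log_2(10n^{1/\epsilon})\rceil$. Its hypothesis follows from (4) for $n\ge n_0(\epsilon)$. ∎

### E. Proof of Theorem 5

Put $\lambda=n/S$. Note that $K\le\Gamma\le\ln S$.

*Lower bound.* For $k>\sqrt S$, the proof of Theorem 3(b) gives $1\wedge(\lambda K)^{-1}\ge1\wedge(\lambda\Gamma)^{-1}$.

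For $k\le\sqrt S$, it remains to supplement Theorem 3(b) with the bound $1\wedge S/(n\ln S)$. Let $J=\lceil\log_2(10S)\rceil$. If $nJ\ge S$, then $\rho_k(U_S,nJ)=\sqrt{S/(nJ)}$, and Theorem 3(a) applies. Smaller $n$ are covered because the risk is nonincreasing in $n$.

*Upper bound.* We may assume $\lambda\Gamma\ge1$. Let $c$ be a small universal constant.

Suppose that $K\le1/c$, so that $k\gtrsim\sqrt S$. Theorem 2 with $\sigma=1$ bounds the risk by a constant times
$$\frac{S+k\ln^2n+k\sqrt S}n\lesssim\frac{k\sqrt S}n\le\frac1{\lambda K}.$$
The inequalities $1\le\lambda\Gamma\le\lambda K+c^{-1}\sqrt{\lambda K}$ imply $\Gamma\lesssim K$, as required.

Suppose that $K>1/c$, and take $\sigma^2=c\Gamma\ge1$. If $\lambda\ge K$, then $\sigma^2\le2cK$. If $\lambda<K$, then $(2\sigma^2\sqrt\lambda)^{2/3}\le(4c)^{2/3}K$. For small $c$ we thus have $B_Q\lesssim e^{K/2}$ and $B_*\lesssim S^{1/16}$. Since $k/\sqrt S\le2e^{-K}$, Theorem 2 bounds the risk by a constant times
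$$\frac1{\lambda\Gamma}+\frac{S^{7/8}}n+\frac{e^{-K/2}}\lambda .$$
The second term is $\lesssim1/(\lambda\ln S)$. For the third, $\lambda\Gamma\ge1$ gives $\Gamma\le K+\sqrt{K^3\Gamma}$, so $\Gamma\lesssim K^3\lesssim e^{K/2}$. All three terms are therefore $\lesssim1/(\lambda\Gamma)$. ∎

### F. Proof of Theorem 6

*Lower bound.* Samples from a known $Q$ can be simulated, so $R_k(n,S)\ge R_k(n,Q)$. Let $Q$ have $S-1$ symbols of mass $1/(k(S-1))$ and one of mass $1-1/k$. Let $J=\lceil\log_2(10S)\rceil$. If $nJ\ge k(S-1)$, then
$$\rho_k(Q,nJ)\ge(1-e^{-1})\sqrt{k(S-1)/(nJ)},$$
and Theorem 3(a) applies. Monotonicity in $n$ covers the remaining case.

*Upper bound.* Put $\varepsilon^2=kS/(n\sigma^2)$. Since $\hat D$ is bounded, we may assume $\varepsilon\le1$. Use the notation of the proof of Theorem 2, now with $y_i=\sqrt{nq_i}$ for all $i$. Inequalities (7) and (8) hold with the same proofs.

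By Lemma 1, the bias of symbol $i$ satisfies
$$n\beta_i\lesssim(y_i+\sigma^{-1})|h(x_i)|+x_i|h(y_i)|.$$
The same lemma gives $(x+\sigma^{-1})|h(x)|\lesssim|z|^2/\sigma^2$, both for $\sigma x<4|z|$ and for $\sigma x\ge4|z|$. Hence $k\sum_{i\text{ near}}\beta_i\lesssim\varepsilon^2|z|^2$, which contributes $O(\varepsilon)$ to (8) by (5). For far symbols, Lemma 1, Cauchy–Schwarz and (7) give
$$k_0\sum_{i\text{ far}}\int\beta_i\,d\mu\lesssim\frac{k_0}n\sum_{i\text{ far}}\Big(\frac{x_i+y_i}\sigma+\frac1{\sigma^2}\Big)\lesssim k_0H\sqrt{\frac S{n\sigma^2}}+\varepsilon^2\lesssim\varepsilon .$$

For the variance, write $T_i=\mathsf T[f](X_i)$ and $T_i'=\mathsf T[f](Y_i)$. Up to an additive constant, the $i$th summand of $n\Delta$ is
$$\big(y_i^{2\bar z}T_i-z\phi X_i\big)+\overline{\big(x_i^{2\bar z}T_i'-z\bar\phi Y_i\big)}+(T_i-x_i^{2z})\overline{(T_i'-y_i^{2z})}.$$
The first term is $\xi_i$ without the correction $c_i$. The second is the conjugate of the same expression with $P$ and $Q$ exchanged. The third has second moment $\lesssim|z|^4B_*^4$, by (9) and independence.

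So (12) holds with $B_*^2$ in place of $B_Q$. By (8) and (5),
$$\mathbb E(\hat D-D_k)^2\lesssim\varepsilon^2+B_*^2\,k\,(\ln^2n+\sqrt S)/n .$$
For small $c$ we have $B_*\lesssim S^{1/16}$, and the right side is $\lesssim kS/(n\ln S)$. ∎

## Appendix C. Proofs of Main Lemmas

### A. Proof of Lemma 1

The first bound follows from $|f(x)|=|x|$.

For the derivative bounds, scaling reduces to $\sigma=1$, so that $x\ge4|z|\ge2$. Put $\omega=2t/x\in[-\frac12,\frac12]$. The function
$$(1+v/x)^{2z}e^{-\mathrm i\omega v}=(1+v/x)\exp\big(2\mathrm it[\ln(1+v/x)-v/x]\big)$$
is analytic and universally bounded on the complex disc $|v|\le\sqrt x/2$. Let $\tau$ be its Taylor polynomial of degree five. By Cauchy's estimate, the $j$th coefficient of $\tau$ is $O(x^{-j/2})$.

Define $F(x+v)=x^{2z}e^{\mathrm i\omega v}\tau(v)$. For every real $v$,
$$|f(x+v)-F(x+v)|\lesssim x\,(|v|/\sqrt x)^6=v^6/x^2 .$$
For $|v|\le\sqrt x/4$ this is the Taylor remainder bound. For larger $|v|$, each of the two terms satisfies it separately.

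The transform of $\kappa$ equals one near $\omega$, so $F*\kappa=F$. Also $F^{(j)}(x)=f^{(j)}(x)$ for $j\le2$. Therefore
$$h^{(j)}(x)=-\big((f-F)*\kappa^{(j)}\big)(x)=O(x^{-2}).$$

Finally, for general $\sigma$, these bounds and (5) give
$$\int|h(x)|\,d\mu\lesssim\sigma^{-1}+(x+\sigma^{-1})\,\mu(|z|>\sigma x/4)\lesssim\sigma^{-1}.\qquad∎$$

### B. Proof of Lemma 2

The Paley–Wiener bound $|\kappa(w)|\lesssim(1+|w|)^{-4}e^{2|\operatorname{Im}w|}$ gives, for complex $w$,
$$|V(w^2)|=|(F*\kappa_\sigma)(w)|\lesssim M(1+|w-x|)^2e^{2\sigma|w-x|}\le Me^{4\sigma|w-x|}.$$
In particular $V$ has order at most $1/2$, so the numbers $V^{(j)}(0)$ are bounded and Lemma 4 applies. This proves unbiasedness. It also bounds the term $j=0$ in Lemma 4, which is the only term when $x=0$.

Let $x>0$ and $j\ge1$, and put $R=ex\sqrt j$. On the circle $|w^2-x^2|=R$, choose the root with $\operatorname{Re}w\ge0$. Then $|w+x|\ge x\vee|w-x|$, so
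$$|w-x|\le\ell_j:=\min\{e\sqrt j,\ \sqrt{ex}\,j^{1/4}\}.$$
Cauchy's estimate and $j!\le j^j$ yield
$$x^{2j}|V^{(j)}(x^2)|^2/j!\lesssim M^2\,j!\,(x/R)^{2j}e^{8\sigma\ell_j}\le M^2e^{-2j+8\sigma\ell_j}.$$
By Young's inequality, $8\sigma\ell_j\le j+C\min\{\sigma^2,(\sigma^2x)^{2/3}\}$. Summing over $j$ proves the lemma. ∎

### C. Proof of Lemma 6

If $W\ge1/2$, the total count is Poisson with mean at least $50n$. By Chebyshev's inequality, it is below $n$ with probability at most $0.03$. Otherwise, listing the observations in random order provides $n$ independent samples from $\tilde P/W$.

Apply an estimator with maximum risk $R$ to these samples, and threshold it at $v+s/2$. The two error probabilities of this test sum to at most $2(0.1+0.03+4R/s^2)$. By the total variation bound, they sum to at least $0.9$. Hence $R\ge0.08s^2$. ∎

### D. Proof of Lemma 7

Let $I=[-(1\wedge A),A]$ and $I'=I\setminus(-d,d)$. The definition of $d$ gives $d\le(1\wedge A)/2$. For a real polynomial $u$ of degree below $J$ and for $|r|\le d$, Bernstein's inequality gives
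$$|u'(r)|\le\frac{J\sup_I|u|}{\sqrt{(r+(1\wedge A))(A-r)}}\le\frac{2a}d\sup_I|u| .$$
So $u$ varies by at most $4a\sup_I|u|$ on $[-d,d]$. It follows that $\sup_I|u|\le2\sup_{I'}|u|$, and
$$\Big|\frac d2\big(u(d)-u(-d)\big)\Big|\le4ad\sup_{I'}|u| .$$

By the Hahn–Banach and Riesz theorems, this linear functional of $u$ is represented by a signed measure $s'$ on $I'$ of norm at most $4ad$. Take $s(dr)=s'(dr)/r$. The two norm bounds follow since $|r|\ge d$ on $I'$. The choice $u(r)=r^{j-1}$ gives the moments. ∎

### E. Proof of Lemma 8

Write $r_i=r_i'+r_i''$. Here $r_i'$ records a draw from the component $\frac12\delta_{d_i}+\frac12\delta_{-d_i}$, and $r_i''$ records a draw from $s_i^\pm$. At most one of them is nonzero, and $r_i'=0$ under prior 0. Let $\mathcal B=\{i:r_i\ne0\}$.

Under prior $b$, Markov's inequality, Chebyshev's inequality and (13) show that each of the following fails with probability at most $0.01$:
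$$Q(\mathcal B)\le\frac1k,\qquad k\sum_iq_i|r_i''|\le400aw,$$
$$\Big|k\sum_iq_i|r_i'|-bw\Big|\le10aw,\qquad\Big|k\sum_iq_ir_i'\Big|\le10aw .$$
Assume that all four hold. Since $w\le a$,
$$k|W-1|\le410aw\le\tfrac12,\qquad\big|k\|\tilde P-Q\|_1-bw\big|\le410aw .$$

Under prior 0, Lemma 3 gives
$$D_k(\tilde P/W,Q)\le k\|\tilde P-Q\|_1+k|W-1|\le820aw<0.09w.$$

Under prior 1, keep only the $k$-tuples with exactly one entry in $\mathcal B$. Since $\tilde P=Q$ outside $\mathcal B$,
$$\|\tilde P^{\otimes k}-Q^{\otimes k}\|_1\ge k(1-Q(\mathcal B))^{k-1}\|\tilde P-Q\|_1\ge(1-410a)w/e .$$
Normalizing $\tilde P$ changes the left side by at most $|W^k-1|\le820aw$. Hence $D_k(\tilde P/W,Q)>0.26w$, and Lemma 6 completes the proof. ∎
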